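# Repeated Measurements without a Common Scale: Minimax Rates for a Treatment Coefficient with Sparse Mismeasured Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a treatment coefficient in a sub-Gaussian linear model with $p$ latent controls, $s$-sparse nuisance coefficients and a fixed number $K\ge2$ of error-prone measurements of the controls. The double machine learning estimator of Kim and Song requires all measurements to share one scale. We determine how far this requirement can be relaxed. Every measurement but the first may load on the controls through an unknown, dense, well-conditioned matrix. Let $\varrho\in[0,1]$ be a known lower bound on the covariance between a unit-norm index of the first measurement and the same index of another, where $\varrho=0$ means no restriction. With $\bar p=\max\{p,n\}$, $s\log\bar p\le\sqrt n$ and $2\le s\le p^{1/2-\upsilon}$ for a fixed $\upsilon>0$, the minimax risk is of order
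$$\min\Bigl\{1,\ \frac1{\sqrt N}+\frac{s\log\bar p}{N}\Bigr\},\qquad N=n\varrho^2+\frac{n^2}{n+p}.$$
Any fixed $\varrho>0$ therefore gives the same rate as a common scale. If $\varrho\to0$ and $p/n\to\infty$, root-$n$ estimation is impossible, even with one relevant control and even when the loadings are identified. A sequentially balanced instrument attains the rate in polynomial time.

## 1 Introduction

Two measurements of the same characteristics often come from different questionnaires. Questions are reworded, categories are regrouped, and an answer in one survey may reflect several of the characteristics recorded by the other. The second measurement then loads on the latent controls through a matrix that the researcher does not know. With many controls, this matrix has far more entries than the sample has observations. This paper asks how much must be known about it in order to estimate a treatment coefficient.

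Kim and Song (2026) consider a partially linear model whose controls $X_i\in\mathbb R^p$ are seen only through measurements $W_{ik}=X_i+\nu_{ik}$, $k=1,\dots,K$. Their CORE-DML estimator corrects the double machine learning score by within-unit contrasts. Under sparsity it is root-$n$ consistent even when $p$ is much larger than $n$. The contrasts eliminate $X_i$ only because the measurements share a scale. For measurements
$$W_{i1}=X_i+\nu_{i1},\qquad W_{ik}=A_kX_i+\nu_{ik}\quad(k\ge2),\tag{1}$$
they point out that the limit of their estimator shifts, that the treatment coefficient remains identified, and that three measurements identify the loadings $A_k$ as well. They leave estimated loadings outside their theory (their Section 3.3 and Appendices A.1 and B.2).

We index knowledge of the loadings by the *alignment* $\varrho$, a lower bound on $\operatorname{Cov}(x'W_{ik},x'W_{i1})$ over unit vectors $x$. A common scale implies positive alignment, but positive alignment leaves all $p^2$ entries of $A_k$ free to vary. The difficulty of the problem is governed by the effective sample size
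$$N:=n\varrho^2+\frac{n^2}{n+p}.\tag{2}$$
The first term comes from what is known about the loadings and the second from what can be learned about them.

We prove three results for exactly sparse linear nuisances, sub-Gaussian variables, well-conditioned loadings and $s\log\bar p\le\sqrt n$, where $\bar p=\max\{p,n\}$.

First, an explicit estimator has risk $O(N^{-1/2}+s\log\bar p/N)$. The Neyman-orthogonal score for (1) involves a dense vector, which we do not estimate. The instrument of each observation is instead chosen to offset the imbalance left by the earlier ones.

Second, suppose that $\varrho$ is bounded away from zero or that $p=O(n)$, and that the score variance is nondegenerate. A stopped version of the estimator then gives uniformly valid intervals of length $O_P(n^{-1/2})$ whenever $s\log\bar p=o(\sqrt n)$. This is the usual sparsity budget for controls observed without error.

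Third, no estimator does better, for any fixed $K$. The term $N^{-1/2}$ is necessary already for $s=1$, and the term $s\log\bar p/N$ is necessary for $2\le s\le p^{1/2-\upsilon}$, each up to truncation at a constant. The common scale can thus be weakened to a fixed positive alignment at no cost in rate. When $p/n\to\infty$, it cannot be weakened to a vanishing alignment.

**Related literature.** Using one measurement as an instrument for another is classical (Griliches, 1977), and Deaner (2021) develops the idea for many proxy controls. Belloni, Chernozhukov and Kaul (2017) give inference for sparse errors-in-variables models with unit loadings.

Model (1) is an instrumental-variables model with $p$ endogenous regressors. The root-$n$ results that we know for such models also impose sparsity on the first stage or on the orthogonalizing combination of instruments (Gold, Lederer and Tao, 2020; Belloni, Hansen and Newey, 2022). Neither is sparse here. Our preliminary fits are Dantzig selectors (Candès and Tao, 2007), used with instruments in the spirit of Gautier and Rose (2021).

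With exogenous regressors, in-sample balancing avoids a second sparsity assumption (Javanmard and Montanari, 2014; Athey, Imbens and Wager, 2018). That argument conditions on the regressors, which in our model are correlated with the residual. We take the idea of predictable debiasing weights from Deshpande, Mackey, Syrgkanis and Taddy (2018). Our rule for the weights combines the approachability condition of Blackwell (1956) with the hyperbolic-cosine potential of Spencer (1977). Stopping at a fixed information level follows Lai and Siegmund (1983).

The quantity $n^2/p$ is familiar from many-instrument asymptotics (Bekker, 1994; Chao and Swanson, 2005). The closest lower bound is that of Mikusheva and Sun (2022). With one endogenous regressor, they show that consistent testing requires the concentration parameter to outgrow the square root of the number of instruments. Our bound gives the rate, including its dependence on alignment and sparsity, and respects the restrictions that tie several measurements to one latent vector. Its sparse perturbation adapts those of Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017), who obtain the term $s\log p/n$ without measurement error.

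Section 2 gives the model, Section 3 the score and Section 4 the procedure. Section 5 states the results and Section 6 concludes. Proofs are in the appendices.

## 2 Model and Measurement System

**Notation.** Put $\bar p=\max\{p,n\}$ and $t=(\log\bar p/n)^{1/2}$. The average over an index set $I$ is $\mathbb P_I$, and $e_1$ is the first coordinate vector. An unsubscripted $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the inner product of the Frobenius norm $\|\cdot\|_F$. For $q\in\{1,2\}$, $\|\xi\|_{\psi_q}=\inf\{u>0:\mathrm E\exp(|\xi|^q/u^q)\le2\}$; for a vector we take the supremum over unit linear combinations. Total variation distance is $\mathrm{TV}$. Constants $c,C>0$ may change between lines and never depend on $n$, $p$, $s$ or $\varrho$.

### 2.1 Linear model

The outcome, the treatment and the latent controls satisfy
$$Y_i=\theta_0D_i+X_i'\beta_0+U_i,\qquad D_i=X_i'\gamma_0+V_i,\tag{3}$$
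with $\mathrm E[U_i\mid D_i,X_i]=0$, $\mathrm E[V_i\mid X_i]=0$ and $\mathrm EX_i=0$. Write $\Sigma_X=\mathrm E[X_iX_i']$, $J_0=\mathrm EV_i^2$ and $\pi_0=\beta_0+\theta_0\gamma_0$. We omit means and intercepts, since differencing disjoint pairs of units removes them and changes only constants.

### 2.2 Measurements with unknown loadings

We observe $(Y_i,D_i,W_{i1},\dots,W_{iK})$. The first measurement fixes the coordinates in which $\beta_0$ and $\gamma_0$ are sparse.

**Assumption 2.1 (Measurements).** Equation (1) holds with unknown $p\times p$ matrices $A_2,\dots,A_K$. The errors satisfy $\mathrm E[\nu_{ik}\mid X_i,U_i,V_i]=0$, and $\mathrm E[\nu_{ik}\nu_{ih}']=0$ for $k\ne h$.

The restrictions on the errors are those of Kim and Song (2026). They permit heteroskedasticity and correlation across coordinates. Define
$$\Gamma_k:=\mathrm E[W_{ik}W_{i1}']=A_k\Sigma_X\qquad(k\ge2).$$

**Definition 2.2 (Alignment).** For $\varrho\in(0,1]$, the measurements are $\varrho$-aligned if $x'\Gamma_kx\ge\varrho\|x\|^2$ for all $x\in\mathbb R^p$ and $k\ge2$. For $\varrho=0$ no condition is imposed.

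A common scale gives alignment $\min\{1,\lambda_{\min}(\Sigma_X)\}$. If $\|\Sigma_X^{-1/2}A_k\Sigma_X^{1/2}-I\|\le1-c$, the alignment is at least $c$ times this value. If $\Sigma_X=I$ and $A_k$ is a rotation through angles of at most $\phi<\pi/2$, in unknown planes, one may take $\varrho=\cos\phi$.

## 3 The Score

Let $\varepsilon_i:=Y_i-\theta_0D_i-W_{i1}'\beta_0=U_i-\nu_{i1}'\beta_0$.

**Proposition 3.1 (Centering).** Under (3) and Assumption 2.1, with square-integrable variables, every $m\in\mathbb R^p$ satisfies
$$\mathrm E[(D_i-m'W_{i2})\varepsilon_i]=0,\qquad \mathrm E[(D_i-m'W_{i2})(D_i-W_{i1}'\gamma_0)]=J_0.$$
Moreover, $\mathrm E[W_{i2}(Y_i-W_{i1}'\pi_0)]=\mathrm E[W_{i2}(D_i-W_{i1}'\gamma_0)]=0$.

Hence $\pi_0$, $\gamma_0$ and $\theta_0$ are identified when $\Gamma_2$ is invertible. The score
$$(D_i-m'W_{i2})(Y_i-\theta D_i-W_{i1}'\beta)$$
is centered at the truth for every $m$. The derivative of its mean in $\beta$ is $-(\Sigma_X\gamma_0-\Gamma_2'm)$, which vanishes only at $m=(A_2')^{-1}\gamma_0$. A common scale makes this vector equal to the sparse $\gamma_0$. With unknown loadings it is dense.

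Alignment offers a substitute for orthogonality. Given a direction $w\neq0$, take $m=Cw/(\varrho\|w\|)$ with $C\ge\|\Sigma_X\gamma_0\|$. Then
$$w'(\Sigma_X\gamma_0-\Gamma_2'm)\le0.\tag{4}$$
We can therefore control the sign of the derivative in any one direction without knowing $A_2$. By changing the direction from one observation to the next, we keep all coordinates of the sample derivative small.

## 4 The Procedure

The tuning constants $c_0$, $C_\lambda$ and $C_m$ depend only on the bound $B$ of Assumption 5.1 and are fixed in Appendices A and B.

### 4.1 Instruments and first stages

Split the sample into folds $I_1,I_2,I_3$ whose sizes differ by at most one. Let
$$\bar\varrho=\max\bigl\{\varrho,\ \sqrt{n/(n+p)}\bigr\},\qquad\text{so that}\qquad n\bar\varrho^2\le N\le2n\bar\varrho^2.$$
With $\widehat\Gamma=\mathbb P_{I_1}W_{i2}W_{i1}'$, define for $i\notin I_1$
$$Z_i=\begin{cases}W_{i2},&\bar\varrho=\varrho,\\ \bar\varrho\,\widehat\Gamma'W_{i2},&\bar\varrho>\varrho.\end{cases}$$
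The second case is a split-sample instrument (Angrist and Krueger, 1995). Although $\widehat\Gamma$ need not be consistent, it creates alignment of order $\bar\varrho$ in approximately sparse directions (Lemma A.2).

For $R\in\{Y,D\}$, solve the linear program
$$\min_b\|b\|_1\quad\text{subject to}\quad\|\mathbb P_{I_2}Z_i(R_i-W_{i1}'b)\|_\infty\le C_\lambda t.\tag{5}$$
Call the solutions $\widehat\pi$ and $\widehat\gamma$, with the value zero if the program is infeasible. Put $\widetilde Y_i=Y_i-W_{i1}'\widehat\pi$ and $\widetilde D_i=D_i-W_{i1}'\widehat\gamma$.

### 4.2 The estimator

Label the units of $I_3$ as $1,\dots,n_3$. Set $\mu=\bar\varrho t$ and $S_0=0\in\mathbb R^p$. For $i=1,\dots,n_3$, compute
$$w_i=\frac{\sinh(\mu S_{i-1})}{\sum_{j\le p}\cosh(\mu S_{i-1,j})},\qquad m_i=\begin{cases}C_mw_i/(\bar\varrho\|w_i\|),&\|w_i\|\ge t/c_0,\\0,&\text{otherwise},\end{cases}$$
$$a_i=D_i-m_i'Z_i,\qquad S_i=S_{i-1}+a_iW_{i1},$$
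where $\sinh$ acts coordinatewise. The estimator is
$$\widehat\theta=\frac{\sum_{i\le n_3}a_i\widetilde Y_i}{\sum_{i\le n_3}a_i\widetilde D_i},$$
truncated to $[-B,B]$. A ratio with a zero denominator is set to zero. The procedure does not use $s$.

### 4.3 Standard error and confidence interval

The conditional variance of $a_i\varepsilon_i$ depends on the past, so we stop the sums at a fixed information level. Let $\widetilde\theta$ be $\mathbb P_{I_2}D_i\widetilde Y_i/\mathbb P_{I_2}D_i\widetilde D_i$, truncated to $[-B,B]$. Put $\widehat\varepsilon_i=\widetilde Y_i-\widetilde\theta\widetilde D_i$ and $v_n=n_3/(2B)$. Let $\tau$ be the first $j$ with $\sum_{i\le j}a_i^2\widehat\varepsilon_i^2\ge v_n$, or $n_3$ if there is none. Define
$$\widehat\theta_\tau=\frac{\sum_{i\le\tau}a_i\widetilde Y_i}{\sum_{i\le\tau}a_i\widetilde D_i},\qquad \widehat{\mathrm{se}}=\frac{\sqrt{v_n}}{|\sum_{i\le\tau}a_i\widetilde D_i|},\qquad \widehat C_{1-\alpha}=[\widehat\theta_\tau\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}],$$
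where $z_{1-\alpha/2}$ is the standard normal quantile.

## 5 Asymptotic Theory

### 5.1 Data-generating processes

**Assumption 5.1 (Data-generating processes).** Fix $K\ge2$ and $B\ge16$. For $p\ge1$, $s\ge1$ and $\varrho\in[0,1]$, the class $\mathcal P_n(\varrho)$ consists of all i.i.d. models that satisfy (3), Assumption 2.1 and the following conditions.

1. *Coefficients.* $\max\{|\theta_0|,\|\beta_0\|,\|\gamma_0\|\}\le B$ and $J_0\ge1/B$.
2. *Sparsity.* Each of $\beta_0$ and $\gamma_0$ has at most $s$ nonzero entries.
3. *Tails.* $X_i$, $U_i$, $V_i$ and each $\nu_{ik}$ have $\psi_2$-norm at most $B$.
4. *Design.* $\Sigma_X\succeq I/B$, and the singular values of each $A_k$ lie in $[1/B,B]$.
5. *Alignment.* The measurements are $\varrho$-aligned.

By condition 4, the singular values of $\Gamma_k$ are at least $B^{-2}$. The population moment equations are thus well conditioned for every $\varrho$.

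For exact asymptotic coverage we also use the nondegeneracy condition
$$\mathrm E[\varepsilon_i^2(D_i-x'W_{i2})^2]\ge1/B\qquad\text{for all }x\in\mathbb R^p.\tag{6}$$
In a Gaussian model it follows from $J_0\operatorname{Var}(\varepsilon_i)\ge1/B$.

### 5.2 Uniform inference

**Theorem 5.2 (Risk bound).** There are $C$ and $n_0$, depending only on $B$, such that for $n\ge n_0$ and $s\log\bar p\le\sqrt n$,
$$\sup_{P\in\mathcal P_n(\varrho)}\mathrm E_P|\widehat\theta-\theta_0|\le C\min\Bigl\{1,\frac1{\sqrt N}+\frac{s\log\bar p}N\Bigr\}.$$

**Theorem 5.3 (Coverage).** Suppose that $\liminf_n(\varrho_n^2+n/p_n)>0$ and $s_n\log\bar p_n=o(\sqrt n)$. Fix $\alpha\in(0,1)$. Uniformly over the $P\in\mathcal P_n(\varrho_n)$ that satisfy (6),
$$\Pr\nolimits_P\{\theta_0\in\widehat C_{1-\alpha}\}\to1-\alpha,\qquad \widehat{\mathrm{se}}=O_P(n^{-1/2}).$$

Both proofs (Appendix B) start from the identity
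$$\sum_{i\le j}a_i(\widetilde Y_i-\theta_0\widetilde D_i)=\sum_{i\le j}a_i\varepsilon_i+S_j'(\beta_0-\widehat\pi+\theta_0\widehat\gamma).\tag{7}$$
The first term is a martingale because $m_i$ is predictable. The second is bounded by the sup-norm of the imbalance times the $\ell_1$ error of the first stages.

### 5.3 The lower bound

**Theorem 5.4 (Lower bound).** Fix $\upsilon,\alpha\in(0,1/2)$ and suppose that $s\log\bar p\le\sqrt n$. Let
$$r_n=\begin{cases}\min\{1,\ N^{-1/2}+s\log\bar p/N\},&2\le s\le p^{1/2-\upsilon},\\ \min\{1,\ N^{-1/2}\},&\text{otherwise}.\end{cases}$$
Let $\mathcal G_n(\varrho)$ be the set of Gaussian members of $\mathcal P_n(\varrho)$ that satisfy (6). There are $c>0$ and $n_0$, depending only on $K$, $\upsilon$ and $\alpha$, such that the following hold for $n\ge n_0$.

(i) Every estimator $\check\theta$ satisfies $\sup_{P\in\mathcal G_n(\varrho)}\Pr_P\{|\check\theta-\theta_0|\ge cr_n\}\ge1/3$.

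(ii) Every interval with coverage at least $1-\alpha$ on $\mathcal G_n(\varrho)$ has, for some $P\in\mathcal G_n(\varrho)$, length at least $cr_n$ with probability at least $c$.

The construction (Appendix C) holds the distribution of $(Y_i,D_i,W_{i1})$ fixed, so that all information about $\theta_0$ comes from the other measurements. Each $\Gamma_k$ is a block-diagonal matrix plus a random skew-symmetric one. The skew-symmetric part keeps $\Gamma_k$ well conditioned and contributes nothing to alignment. It also enters the measurements linearly, so a Gaussian prior on it can be integrated out exactly.

**Corollary 5.5 (What a common scale is worth).** Suppose that $s_n\log\bar p_n\le\sqrt n$.

(a) Uniformly root-$n$ consistent estimation over $\mathcal P_n(\varrho_n)$ is possible if and only if $\liminf_n(\varrho_n^2+n/p_n)>0$.

(b) If also $2\le s_n\le p_n^{1/2-\upsilon}$, then
$$\inf_{\check\theta}\sup_{P\in\mathcal P_n(\varrho_n)}\mathrm E_P|\check\theta-\theta_0|\asymp\min\Bigl\{1,\frac1{\sqrt N}+\frac{s_n\log\bar p_n}N\Bigr\}.$$

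The corollary follows from Theorems 5.2 and 5.4, because the condition in (a) says that $N\asymp n$. Table 1 lists three cases of (b).

**Table 1.** Minimax risk, truncated at one, for $p\ge n$ under the conditions of Corollary 5.5(b).

| Alignment | Order of $N$ | Order of the risk |
|---|---|---|
| $\varrho$ bounded away from zero | $n$ | $n^{-1/2}$ |
| $\sqrt{n/p}\le\varrho\le1$ | $n\varrho^2$ | $1/(\varrho\sqrt n)+s\log p/(n\varrho^2)$ |
| $\varrho\le\sqrt{n/p}$, or no restriction | $n^2/p$ | $\sqrt p/n+sp\log p/n^2$ |

In the last row, uniform consistency is possible exactly when $sp\log p=o(n^2)$. This remains so for $K\ge3$, although the loadings are then identified. These are statements about the whole class. Other restrictions on the loadings, such as diagonality, define different problems.

## 6 Conclusion

In the sparse linear model, a fixed positive alignment between measurements is worth as much, in rate, as a common scale. As the alignment vanishes, the effective sample size falls from $n$ to $n^2/(n+p)$, and no fixed number of further measurements of the same kind restores it.

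The results concern rates. The estimator uses known bounds $B$ and $\varrho$, the interval discards part of the sample, and we make no claim about efficiency or finite-sample performance. Adaptation to an unknown alignment, approximately sparse nuisances and the minimax rate for $s\log\bar p\gg\sqrt n$ are not settled here.

## References

Angrist, J., Krueger, A., 1995. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

Athey, S., Imbens, G., Wager, S., 2018. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.

Bekker, P., 1994. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Belloni, A., Chernozhukov, V., Kaul, A., 2017. Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469.

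Belloni, A., Hansen, C., Newey, W., 2022. High-dimensional linear models with many endogenous variables. *J. Econometrics* 228.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Cai, T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Candès, E., Tao, T., 2007. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Chao, J., Swanson, N., 2005. Consistent estimation with a large number of weak instruments. *Econometrica* 73.

Davidson, K., Szarek, S., 2001. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Deaner, B., 2021. Many proxy controls. arXiv:2110.03973.

Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M., 2018. Accurate inference for adaptive linear models. *Proc. ICML*.

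Gautier, E., Rose, C., 2021. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Gold, D., Lederer, J., Tao, J., 2020. Inference for high-dimensional instrumental variables regression. *J. Econometrics* 217.

Griliches, Z., 1977. Estimating the returns to schooling: some econometric problems. *Econometrica* 45.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Kim, G., Song, S., 2026. Double machine learning with mismeasured high-dimensional controls. arXiv:2408.14671, version of November 2026 (first posted August 2024).

Lai, T. L., Siegmund, D., 1983. Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* 11.

Loh, P., Wainwright, M., 2012. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

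McLeish, D., 1974. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.

Mikusheva, A., Sun, L., 2022. Inference with many weak instruments. *Rev. Econ. Stud.* 89.

Ren, Z., Sun, T., Zhang, C.-H., Zhou, H., 2015. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Spencer, J., 1977. Balancing games. *J. Combin. Theory B* 23.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Instruments and First Stages

Throughout the appendices, $n$ is large and $s\log\bar p\le\sqrt n$, so that $st^2\le n^{-1/2}$.

We use two standard facts (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). First, $\|\xi\chi\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\chi\|_{\psi_2}$. Second, by Bernstein's inequality, the average of $n$ independent centered variables with $\psi_1$-norm at most $L$ exceeds $Lu$ in absolute value with probability at most $2e^{-cn\min\{u,u^2\}}$. In particular, their sum has $\psi_1$-norm at most $CL\sqrt n$.

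*Proof of Proposition 3.1.* We have $D_i-W_{i1}'\gamma_0=V_i-\nu_{i1}'\gamma_0$ and $Y_i-W_{i1}'\pi_0=\varepsilon_i+\theta_0(D_i-W_{i1}'\gamma_0)$. Each of $U_i$, $V_i$ and $\nu_{i1}$ is uncorrelated with $X_i$ and $\nu_{i2}$, and hence with $W_{i2}$. Finally, $\mathrm E[D_iU_i]=0$, $\mathrm E[D_i\nu_{i1}]=0$ and $\mathrm E[D_iV_i]=J_0$. ∎

The next lemma is standard; compare Loh and Wainwright (2012).

**Lemma A.1 (Restricted deviations).** Let $(\xi_i,\chi_i)$, $i\in I$, be i.i.d. pairs of $p$-vectors, with $|I|\ge n/4$. Let $q\ge1$ be an integer with $qt^2\le1$. Suppose that $x'\xi_i$ and $x'\chi_i$ have $\psi_2$-norm at most $L$ for all $q$-sparse unit vectors $x$. With probability at least $1-1/n$, for all $x\in\mathbb R^p$,
$$|(\mathbb P_I-\mathrm E)(x'\xi_i)(x'\chi_i)|\le CL^2\sqrt q\,t\,(\|x\|+\|x\|_1/\sqrt q)^2.$$

*Proof.* Take a $1/4$-net of the unit sphere on each support of size $\min\{q,p\}$. There are at most $(9p)^{2q}$ pairs of net points. Bernstein's inequality, a union bound and the usual net approximation give $|(\mathbb P_I-\mathrm E)(x'\xi_i)(y'\chi_i)|\le CL^2\sqrt q\,t$ for all $q$-sparse unit vectors $x,y$, with the stated probability.

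Split a general $x$ into blocks of $q$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt q$. Bilinearity completes the proof. ∎

Let $\mathcal K=\{x:\|x\|_1\le c_0\|x\|/t\}$.

**Lemma A.2 (Alignment of the instruments).** There are $c_0\in(0,1]$ and $c_1,C_1>0$, depending only on $B$, such that with probability at least $1-3/n$ over $I_1$, every $x\in\mathcal K$ satisfies
$$x'\mathrm E[Z_iW_{i1}']x\ge c_1\bar\varrho\|x\|^2,\qquad\|x'Z_i\|_{\psi_2}\le C_1\|x\|.\tag{8}$$
The expectation and the norm are conditional on $I_1$.

*Proof.* If $\bar\varrho=\varrho$, this follows from conditions 3–5 of Assumption 5.1. Otherwise,
$$x'\mathrm E[Z_iW_{i1}']x=\bar\varrho\,x'\widehat\Gamma'\Gamma_2x=\bar\varrho\,\mathbb P_{I_1}(x'W_{i1})(x'\Gamma_2'W_{i2}).$$
The last average has mean $\|\Gamma_2x\|^2\ge B^{-4}\|x\|^2$. Lemma A.1 with $q=\lfloor c_0^2/t^2\rfloor$ bounds its deviation on $\mathcal K$ by $Cc_0\|x\|^2$. A small $c_0$ gives the first inequality.

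The same lemma gives $\mathbb P_{I_1}(x'W_{i1})^2\le C\|x\|^2$ on $\mathcal K$. Let $\mathbf W_2$ have rows $W_{i2}'$, $i\in I_1$. For unit vectors $u,v$, the variable $u'\mathbf W_2v$ has bounded $\psi_2$-norm. A union bound over two nets therefore gives $\|\mathbf W_2\|\le C\sqrt{n+p}$ with probability at least $1-1/n$. On these events, for $x\in\mathcal K$,
$$\|\widehat\Gamma x\|\le|I_1|^{-1/2}\|\mathbf W_2\|\{\mathbb P_{I_1}(x'W_{i1})^2\}^{1/2}\le C\|x\|/\bar\varrho.$$
Since $x'Z_i=\bar\varrho(\widehat\Gamma x)'W_{i2}$, the second inequality follows. ∎

**Lemma A.3 (First stages).** There are $C_\lambda$ and $c_2>0$, depending only on $B$, with the following property. If (8) holds and $st^2\le c_2\bar\varrho^2$, then with conditional probability at least $1-C/n$,
$$\|\widehat\pi-\pi_0\|+\|\widehat\gamma-\gamma_0\|\le C\sqrt s\,t/\bar\varrho,\qquad\|\widehat\pi-\pi_0\|_1+\|\widehat\gamma-\gamma_0\|_1\le Cst/\bar\varrho.$$

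*Proof.* The coordinate vectors belong to $\mathcal K$. By (8), Proposition 3.1 and Bernstein's inequality, $\pi_0$ and $\gamma_0$ are feasible in (5) with the stated probability when $C_\lambda$ is large.

Both targets are $2s$-sparse. By $\ell_1$-minimality, either error $d$ satisfies $\|d\|_1\le2\sqrt{2s}\|d\|$, so $d\in\mathcal K$ for large $n$. Feasibility, (8) and Lemma A.1 with $q=2s$ give
$$(c_1\bar\varrho-C\sqrt s\,t)\|d\|^2\le d'(\mathbb P_{I_2}Z_iW_{i1}')d\le2C_\lambda t\|d\|_1\le C\sqrt s\,t\|d\|.$$
For small $c_2$, the first factor is at least $c_1\bar\varrho/2$. ∎

## Appendix B. Proofs of the Inference Results

Let $\mathrm E_{i-1}$ denote expectation given $I_1$, $I_2$ and the first $i-1$ units of $I_3$. Choose $C_m$ so that $c_1C_m\ge\|\Sigma_X\gamma_0\|$ throughout the class.

**Lemma B.1 (Balance).** Suppose that (8) holds. Then $a_i$ has conditional $\psi_2$-norm at most $C/\bar\varrho$, and with conditional probability at least $1-1/n$,
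$$\max_{i\le n_3}\|S_i\|_\infty\le Cnt/\bar\varrho.$$

*Proof.* We always have $\|w_i\|_1\le1$. If $\|w_i\|\ge t/c_0$, then $w_i\in\mathcal K$. In that case (8) gives the $\psi_2$ bound and, as in (4),
$$w_i'\mathrm E_{i-1}[a_iW_{i1}]=w_i'\Sigma_X\gamma_0-m_i'\mathrm E_{i-1}[Z_iW_{i1}']w_i\le0.$$
Otherwise $a_i=D_i$, and the left side is at most $\|\Sigma_X\gamma_0\|t/c_0$. In both cases it is at most $Ct$.

Let $f(y)=e^{|y|}-1-|y|$. The addition formula for $\cosh$ gives
$$\cosh(x+y)\le\cosh x+y\sinh x+f(y)\cosh x.$$
The variable $\mu a_iW_{i1,j}$ has conditional $\psi_1$-norm at most $Ct\le1$. Since $f(by)\le b^2f(y)$ for $0\le b\le1$, we get $\mathrm E_{i-1}f(\mu a_iW_{i1,j})\le Ct^2$. The potential $\Phi_i=\sum_j\cosh(\mu S_{i,j})$ therefore satisfies
$$\mathrm E_{i-1}\Phi_i\le\Phi_{i-1}(1+C\mu t+Ct^2)\le\Phi_{i-1}(1+C't^2).$$
The maximal inequality for nonnegative supermartingales gives $\max_i\Phi_i\le np\,e^{C'nt^2}\le\bar p^{\,C'+2}$ with probability at least $1-1/n$. Hence $\mu\max_i\|S_i\|_\infty\le C\log\bar p=Cnt^2$. ∎

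*Proof of Theorem 5.2.* Truncation bounds the risk by $2B$. We may therefore assume $st^2\le c_2\bar\varrho^2$. Along with (7), we have
$$\sum_{i\le j}a_i\widetilde D_i-jJ_0=\sum_{i\le j}\{a_i(D_i-W_{i1}'\gamma_0)-J_0\}+S_j'(\gamma_0-\widehat\gamma).\tag{9}$$
By Proposition 3.1, the sums on the right of (7) and (9) are martingales. Under (8), their increments have conditional variance at most $C/\bar\varrho^2$. By Lemmas A.2, A.3 and B.1, outside an event of probability $C/n$, the two terms involving $S_j$ are at most $Cnst^2/\bar\varrho^2$ in absolute value for all $j$.

Let $R_1$ and $R_2$ be the left sides of (7) and (9) at $j=n_3$, divided by $n_3$. If $|R_2|\le J_0/2$, then $|\widehat\theta-\theta_0|\le2B|R_1|$. Otherwise $|\widehat\theta-\theta_0|\le2B\le4B^2|R_2|$. Thus
$$\mathrm E|\widehat\theta-\theta_0|\le C\Bigl(\frac1{\bar\varrho\sqrt n}+\frac{st^2}{\bar\varrho^2}+\frac1n\Bigr).$$
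The claim follows from $n\bar\varrho^2\asymp N\le2n$. ∎

*Proof of Theorem 5.3.* It suffices to consider an arbitrary sequence of distributions in the class. Now $\bar\varrho$ is bounded away from zero, and constants may depend on its lower bound. We work on the event (8), which is determined by $I_1$ and has probability tending to one.

*Residuals.* By Lemma A.3, the first-stage errors are $o_P(1)$ in Euclidean norm and $o_P(1/t)$ in $\ell_1$ norm. Also $\|\mathbb P_{I_2}D_iW_{i1}-\Sigma_X\gamma_0\|_\infty=O_P(t)$. Proposition 3.1 with $m=0$ then gives $\widetilde\theta-\theta_0=o_P(1)$.

Consequently $\widehat\varepsilon_i-\varepsilon_i$ is a linear form in $(D_i,W_{i1})$ whose coefficient vector depends only on $I_1\cup I_2$ and has norm $o_P(1)$. The conditional Hölder and Markov inequalities yield
$$\sum_{i\le n_3}a_i^2|\widehat\varepsilon_i^2-\varepsilon_i^2|=o_P(n).\tag{10}$$

*Stopping time.* By (6) and Lemma B.1, $1/B\le\mathrm E_{i-1}[a_i^2\varepsilon_i^2]\le C$ and $\mathrm E_{i-1}[a_i^4\varepsilon_i^4]\le C$. The last bound gives $\mathrm E\max_ia_i^2\varepsilon_i^2\le C\sqrt n$. With Doob's inequality, it also gives
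$$\max_j\Bigl|\sum_{i\le j}\bigl(a_i^2\varepsilon_i^2-\mathrm E_{i-1}[a_i^2\varepsilon_i^2]\bigr)\Bigr|=O_P(\sqrt n).$$
Together with (10), these bounds show that $cn\le\tau<n_3$ with probability tending to one, and that $\sum_{i\le\tau}a_i^2\varepsilon_i^2/v_n\to_P1$.

*Normal limit.* By McLeish (1974, Theorem 2.3), the row sums of a martingale difference array converge to $N(0,1)$ if the largest term is bounded in $L^2$ and tends to zero in probability, and the sum of squares tends to one in probability. We have just checked these conditions for $a_i\varepsilon_i1\{i\le\tau\}/\sqrt{v_n}$.

At $j=\tau$, the last term of (7) is $O_P(s\log\bar p)=o_P(\sqrt n)$. By (9) and Doob's inequality, $\sum_{i\le\tau}a_i\widetilde D_i=\tau J_0+O_P(\sqrt n)$. Therefore $(\widehat\theta_\tau-\theta_0)/\widehat{\mathrm{se}}\Rightarrow N(0,1)$ and $\widehat{\mathrm{se}}=O_P(n^{-1/2})$. ∎

## Appendix C. Proof of the Lower Bound

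Until the last step, assume $p\ge8n$. Then $\bar p=p$ and $n\varrho^2+n^2/p\le2N$. Divide the coordinates into a block $a$ of the first $p_a=\lfloor p/8\rfloor$ coordinates and a block $b$ of the other $p_b$. Vectors in $\mathbb R^{p_a}$ are padded with zeros when needed. Constants $C$ in this appendix depend only on $K$.

### C.1 A Gaussian family

The family has three parameters:

- an $s$-sparse vector $g\in\mathbb R^{p_a}$ with $\|g-e_1\|\le1/5$ and $g_1\le1$;
- a symmetric $p_a\times p_a$ matrix $Q$ with $\|Q-I\|\le1/10$;
- matrices $G_2,\dots,G_K$ of size $p_b\times p_a$.

Put $h=g/\sqrt{g_1}$ and
$$\Sigma_X=(I+hh')^{-1},\quad\gamma_0=e_1+g,\quad J_0=2-g_1,\quad\theta_0=1/J_0,\quad\beta_0=-\theta_0\gamma_0,$$
$$\Gamma_k=\begin{pmatrix}2\varrho Q&-G_k'\\G_k&I\end{pmatrix},\qquad A_k=\Gamma_k\Sigma_X^{-1}.$$
Draw independently $W_{i1}\sim N(0,I)$, $\xi_i\sim N(0,1)$, $V_i\sim N(0,J_0)$, $U_i\sim N(0,1-1/J_0)$ and, for $k\ge2$, $\nu_{ik}\sim N(0,\operatorname{diag}(5I-Q,5I))$. Set
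$$X_i=\Sigma_X(W_{i1}+h\xi_i),\qquad\nu_{i1}=W_{i1}-X_i,$$
and generate the other variables by (1) and (3).

**Lemma C.1 (The family).**

(i) If the singular values of every $G_k$ lie in $[1/2,2]$, the model belongs to $\mathcal G_n(\varrho)$.

(ii) Let $r_i=D_i-W_{i1,1}-Y_i$. Then $(W_{i1},r_i,Y_i)$ is a standard normal vector, whatever the parameters. Moreover,
$$W_{ik}=\Gamma_k\{W_{i1}+g(r_i+\eta\zeta_i)\}+\nu_{ik},\qquad\eta^2=(1-g_1)/g_1,\tag{11}$$
where $\zeta_i\sim N(0,1)$ is independent of $(W_{i1},r_i,Y_i,\nu_{i2},\dots,\nu_{iK})$.

*Proof.* (i) We have $\operatorname{Var}(X_i)=\operatorname{Cov}(X_i,W_{i1})=\Sigma_X$. Hence $\nu_{i1}$ is independent of $X_i$, and Assumption 2.1 holds. Alignment follows from
$$x'\Gamma_kx=2\varrho x_a'Qx_a+\|x_b\|^2.$$

Suppose that $\|\Gamma_kx\|<1/16$ for a unit vector $x$. The last display gives $\|x_b\|<1/4$. The second block of $\Gamma_kx$ then gives $\|x_a\|\le2\|G_kx_a\|<5/8$, which contradicts $\|x\|=1$. Since $\|\Gamma_k\|\le4.2$ and $\|h\|^2\le1.8$, condition 4 of Assumption 5.1 holds with $B=16$. Conditions 1–3 are immediate.

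Finally, $\Sigma_X\gamma_0=e_1$. Thus $\operatorname{Var}(\varepsilon_i)\ge\theta_0^2\gamma_0'(I-\Sigma_X)\gamma_0\ge\theta_0^2g_1(1+g_1)\ge1$. With $J_0\ge1$, this gives (6).

(ii) Because $\Sigma_X\gamma_0=e_1$, we have $D_i=W_{i1,1}+\sqrt{g_1}\,\xi_i+V_i$ and $Y_i=\theta_0V_i+U_i$. Hence $\operatorname{Var}(Y_i)=\operatorname{Cov}(Y_i,V_i)=1$. It follows that $r_i=\sqrt{g_1}\,\xi_i+V_i-Y_i$ has variance one and is uncorrelated with $Y_i$. Both are independent of $W_{i1}$. Regressing $\xi_i$ on $(W_{i1},r_i,Y_i)$ gives $\xi_i=\sqrt{g_1}\,r_i+\sqrt{1-g_1}\,\zeta_i$. Substituting into $A_kX_i=\Gamma_k(W_{i1}+h\xi_i)$ proves (11). ∎

### C.2 Integrating out the loadings

Given $Q$, let all rows of all $G_k$ be independent $N(0,Q/p_b)$ vectors. The singular values of an $m\times q$ standard Gaussian matrix, $m\ge q$, lie within $\sqrt q+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $p_a/p_b\le1/7$, the condition of Lemma C.1(i) holds with prior probability $1-o(1)$.

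Let $(\mathbf W_a,\mathbf W_b)$ be the $n\times p$ matrix with rows $W_{i1}'$, and let $r,\zeta\in\mathbb R^n$ collect the $r_i$ and $\zeta_i$. Put $T=(\mathbf W_a,\mathbf W_b,r,Y_1,\dots,Y_n)$ and $\Xi=\mathbf W_b\mathbf W_b'/p_b-I$. The data are a fixed function of $T$ and the $K-1$ remaining measurement matrices.

Let $\mathcal E$ be the event, determined by $T$, on which
$$\|\Xi\|\le C\sqrt{n/p},\qquad\|r\|\le C\sqrt n,\qquad\|\mathbf W_ax\|\le C\sqrt n\|x\|\ \text{ for all $s$-sparse }x.$$
By the singular-value bound and Lemma A.1, $\Pr(\mathcal E)\to1$.

For a triple $(Q,H,\Psi)$, let $\mathcal N(Q,H,\Psi)$ be the Gaussian law of $(R^a,R^b)\in\mathbb R^{n\times p_a}\times\mathbb R^{n\times p_b}$ with means $2\varrho H$ and $\mathbf W_b$ and covariances
$$\begin{aligned}\operatorname{Cov}(R^a_{ij},R^a_{i'j'})&=5\cdot1\{i=i',j=j'\}+\Xi_{ii'}Q_{jj'},\\ \operatorname{Cov}(R^b_{il},R^b_{i'l'})&=\bigl(5\cdot1\{i=i'\}+\Psi_{ii'}/p_b\bigr)1\{l=l'\},\\ \operatorname{Cov}(R^a_{ij},R^b_{i'l})&=-(\mathbf W_b)_{il}H_{i'j}/p_b.\end{aligned}$$

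Put $M=\mathbf W_a+(r+\eta\zeta)g'$. By (11), the two blocks of the $k$th measurement matrix are $2\varrho MQ-\mathbf W_bG_k$ and $MG_k'+\mathbf W_b$, plus the errors. Conditionally on $(T,\zeta)$, and with the $G_k$ integrated out, these $K-1$ matrices are therefore independent with law
$$\mathcal N(Q,\ MQ,\ MQM').\tag{12}$$
Because of the errors, the covariance of (12) is at least $3I$, for every $M$.

For triples $u=(F,H,\Psi)$ and $\tilde u=(\tilde F,\tilde H,\tilde\Psi)$, with symmetric first and third components, define
$$|u|=\|F\|_F+\frac{\|H\|_F}{\sqrt n}+\frac{\|\Psi\|_F}n,\qquad[u,\tilde u]=|\langle F,\tilde F\rangle|+\frac{|\langle H,\tilde H\rangle|}n+\frac{|\langle\Psi,\tilde\Psi\rangle|}{n^2}.$$

**Lemma C.2 (Comparison of mixtures).** Fix $T\in\mathcal E$ and a triple $u_0$ such that $\mathcal N(u_0)$ has covariance at least $2I$. Let $u$ be a random triple with $|u|$ below a small absolute constant, and let $\tilde u$ be an independent copy. Then
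$$\mathrm{TV}^2\bigl(\mathrm E_u\,\mathcal N(u_0+u)^{\otimes(K-1)},\ \mathcal N(u_0)^{\otimes(K-1)}\bigr)\le\mathrm E\exp\Bigl\{CN[u,\tilde u]+\frac{CN^2}n|u|^2|\tilde u|^2\Bigr\}-1.$$

*Proof.* Adding $u$ changes the mean by $(2\varrho H,0)$ and the covariance by a matrix $\Delta_u$. The covariance formulas give
$$\|\Delta_u\|\le\|\Xi\|\|F\|+\frac{\|\mathbf W_b\|\|H\|+\|\Psi\|}{p_b},$$
$$\operatorname{tr}(\Delta_u\Delta_{\tilde u})=\|\Xi\|_F^2\langle F,\tilde F\rangle+\frac{2\|\mathbf W_b\|_F^2}{p_b^2}\langle H,\tilde H\rangle+\frac{\langle\Psi,\tilde\Psi\rangle}{p_b}.$$
On $\mathcal E$ we have $\|\Xi\|_F^2\le Cn^2/p$, $\|\mathbf W_b\|^2\le Cp$ and $\|\mathbf W_b\|_F^2\le Cnp$. Hence
$$\|\Delta_u\|^2\le C\frac np|u|^2\le\frac14,\qquad|\operatorname{tr}(\Delta_u\Delta_{\tilde u})|\le C\frac{n^2}p[u,\tilde u],\qquad\|\Delta_u\|_F^2\le C\frac{n^2}p|u|^2.\tag{13}$$

A draw from $\mathcal N(u_0+u)$ is the sum of three independent Gaussian vectors. The first has mean $(2\varrho H,0)$ and covariance $I$. The second is centered with covariance $I+\Delta_u$. The third has a law that does not depend on $u$. Observing the three separately can only increase total variation.

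Let $L_u$ be the likelihood ratio of this larger experiment against $u=0$. Gaussian integration gives
$$\mathrm E_0[L_uL_{\tilde u}]=\exp\{4\varrho^2\langle H,\tilde H\rangle\}\det(I-\Delta_u\Delta_{\tilde u})^{-1/2}.$$
Expand the logarithm of the determinant, and use $|\operatorname{tr}P^j|\le\|P\|_F^2\|P\|^{j-2}$ for $j\ge2$. This yields
$$-\tfrac12\log\det(I-\Delta_u\Delta_{\tilde u})\le\tfrac12\operatorname{tr}(\Delta_u\Delta_{\tilde u})+\|\Delta_u\|^2\|\Delta_{\tilde u}\|_F^2.$$
The chi-square divergence of the mixture from the reference is $\mathrm E(\mathrm E_0[L_uL_{\tilde u}])^{K-1}-1$, and it bounds $\mathrm{TV}^2$. Now apply (13) and $n\varrho^2+n^2/p\le2N$. ∎

### C.3 Proof of Theorem 5.4

Let $c_*>0$ be a small constant, chosen at the end. We use the following consequence of Jensen's inequality:
$$\mathrm Ee^{|\chi|}\le2^{\|\chi\|_{\psi_1}}\qquad\text{whenever }\|\chi\|_{\psi_1}\le1.\tag{14}$$

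*Step 1: Removing $\zeta$.* Fix $(Q,g)$ such that $q:=Qg$ is $s$-sparse and
$$\eta^2\le Cc_*,\qquad N\eta^2\le Cc_*\sqrt n.\tag{15}$$
We show that, for $T\in\mathcal E$, replacing $M$ by $M_0=\mathbf W_a+rg'$ in (12) changes the conditional law of the data given $T$ by at most $C\sqrt{c_*}+o(1)$ in total variation.

Conditioning on $\|\zeta\|^2\le2n$ costs $o(1)$. Take the reference $u_0=(Q,M_0Q,M_0QM_0')$. The perturbation is
$$u=\bigl(0,\ \eta\zeta q',\ \eta(\zeta v_\zeta'+v_\zeta\zeta')\bigr),\qquad v_\zeta=M_0q+\tfrac12\eta(g'q)\zeta.$$
On $\mathcal E$, both $M_0q$ and $v_\zeta$ have norm at most $C\sqrt n$. Thus $|u|\le C\eta$. The third components of $u$ and $\tilde u$ have inner product
$$2\eta^2\{(\zeta'\tilde\zeta)(v_\zeta'v_{\tilde\zeta})+(\zeta'v_{\tilde\zeta})(\tilde\zeta'v_\zeta)\}.$$
Bounding the second factor of each product by $Cn$ gives
$$N[u,\tilde u]\le\frac{CN\eta^2}n\bigl(|\zeta'\tilde\zeta|+|\zeta'M_0q|\bigr).$$
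For unconditioned $\zeta$ and $\tilde\zeta$, the right side has $\psi_1$-norm at most $CN\eta^2/\sqrt n\le Cc_*$. The conditioning multiplies the expectation of a nonnegative variable by at most $1+o(1)$. Lemma C.2, (14) and (15) prove the claim.

Steps 2 and 3 concern the laws with $M_0$ in place of $M$.

*Step 2: The term $N^{-1/2}$.* Let $\kappa=c_*\min\{1,N^{-1/2}\}$ and $Q=I$. Compare $g=e_1$ with $g=(1-\kappa)e_1$. Both satisfy (15), because $N\le2n$, and both give 1-sparse nuisance coefficients. The values of $\theta_0$ are $1$ and $1/(1+\kappa)$, which differ by at least $\kappa/2$.

On $\mathcal E$, the two triples differ by a nonrandom $u$ with $|u|\le C\kappa$. Since $[u,u]\le|u|^2$ and $N\kappa^2\le c_*^2$, Lemma C.2 bounds the total variation by $Cc_*$.

*Step 3: The term $s\log p/N$.* Suppose that $2\le s\le p^{1/2-\upsilon}$. Let $\mathcal S$ be a uniformly random subset of $\{2,\dots,p_a\}$ of size $s-1$. Let $\delta$ have equal positive entries on $\mathcal S$ and zeros elsewhere, with
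$$\|\delta\|^2=c_*\min\{1,(s-1)\log p/N\}.$$
Then $N\|\delta\|^2\le c_*\sqrt n$. Put $\omega=\|\delta\|^2/(1-\|\delta\|^2)$. Define two priors, indexed by a sign, by
$$Q_\pm=I\pm(\delta e_1'+e_1\delta'),\qquad g_\pm=(1-\omega)e_1+Q_\pm^{-1}\delta.$$
Direct multiplication shows that
$$Q_\pm^{-1}\delta=\frac{\delta\mp\|\delta\|^2e_1}{1-\|\delta\|^2},\qquad\delta'Q_\pm^{-1}\delta=\omega.$$
The first coordinates of $g_+$ and $g_-$ are thus $1-2\omega$ and $1$. The two values of $\theta_0$ are $1/(1+2\omega)$ and $1$, and they differ by at least $\|\delta\|^2$. Both $g_\pm$ and $Q_\pm g_\pm$ are supported on $\{1\}\cup\mathcal S$. For small $c_*$, the requirements of Section C.1 and (15) hold.

We compare both priors with one reference law, which need not belong to the model. Put
$$\mathbf X=\mathbf W_a+(1-\omega)re_1',\qquad u_0=(I,\ \mathbf X,\ \mathbf X\mathbf X'+\omega rr').$$
This triple depends on neither $\mathcal S$ nor the sign. Its covariance is at least that of a law of the form (12), and hence at least $3I$.

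Let $z=\mathbf W_a\delta=\mathbf X\delta$ and $y=r\pm\mathbf Xe_1$. Since $M_0=\mathbf X+r\delta'Q_\pm^{-1}$, we have $(Q_\pm,M_0Q_\pm,M_0Q_\pm M_0')=u_0+u$, where
$$u=\bigl(\pm(\delta e_1'+e_1\delta'),\ \ \pm ze_1'+y\delta',\ \ zy'+yz'\bigr).$$
On $\mathcal E$, $|u|\le C\|\delta\|$. For an independent copy $\tilde\delta$ under the same sign, the three inner products are
$$2\delta'\tilde\delta,\qquad z'\tilde z+\|y\|^2\delta'\tilde\delta,\qquad2\|y\|^2z'\tilde z+2(y'z)(y'\tilde z).$$
Therefore, on $\mathcal E$,
$$N[u,\tilde u]\le CN\delta'\tilde\delta+\frac{CN}n\bigl(|z'\tilde z-n\delta'\tilde\delta|+\|\delta\|\,|y'z|\bigr).$$

Fix $\delta$ and $\tilde\delta$ and average over $T$. The vector $y$ depends only on $r$ and the first column of $\mathbf W_a$, so it is independent of $z$. Both $z'\tilde z-n\delta'\tilde\delta$ and $y'z$ are thus sums of $n$ independent centered products of Gaussian variables. The last term of the display has $\psi_1$-norm at most $CN\|\delta\|^2/\sqrt n\le Cc_*$. Also $N^2|u|^2|\tilde u|^2/n\le Cc_*^2$ on $\mathcal E$.

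By Lemma C.2, (14) and Jensen's inequality, the squared total variation between either mixture and the reference, jointly with $T$, is at most
$$e^{Cc_*}\,\mathrm E\exp\{CN\delta'\tilde\delta\}-1+o(1).$$
Now $N\delta'\tilde\delta\le c_*|\mathcal S\cap\tilde{\mathcal S}|\log p$. For $\lambda=p^{Cc_*}$,
$$\mathrm E\lambda^{|\mathcal S\cap\tilde{\mathcal S}|}=\mathrm E\sum_{\mathcal A\subseteq\mathcal S}(\lambda-1)^{|\mathcal A|}\Pr(\mathcal A\subseteq\tilde{\mathcal S})\le\Bigl(1+\frac{\lambda s}{p_a-1}\Bigr)^s\le\exp\{Cp^{Cc_*-2\upsilon}\}.$$
This tends to one when $Cc_*<2\upsilon$. By the triangle inequality, the two mixtures are within $C\sqrt{c_*}+o(1)$ of each other.

*Step 4: Conclusion.* Use Step 3 if it applies and gives the larger separation, and Step 2 otherwise. By Step 1, we obtain two priors with three properties:

- $\theta_0$ is constant under each prior, and the two values differ by some $d\ge cc_*r_n$;
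- each prior gives mass $1-o(1)$ to $\mathcal G_n(\varrho)$;
- the two mixture laws of the data are within $C\sqrt{c_*}+o(1)$ in total variation.

If instead $p<8n$, then $N\ge n/9$ and $r_n\le12/\sqrt n$. Take $A_k=I$, $\beta_0=\gamma_0=0$, independent standard normal $X_i,U_i,V_i,\nu_{ik}$, and $\theta_0\in\{0,c_*/\sqrt n\}$. By Pinsker's inequality, these two models have the same three properties.

For any estimator, the probabilities of an error of at least $d/2$ under the two mixtures sum to at least $1-\mathrm{TV}$. This proves (i) for small $c_*$. An interval with coverage $1-\alpha$ contains both values of $\theta_0$ with probability at least $1-2\alpha-\mathrm{TV}-o(1)$ under the first mixture. This proves (ii) for small $c_*$. All $o(1)$ terms are uniform over the admissible $p$, $s$ and $\varrho$. ∎
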